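# Cutting-Plane Weights for the Combination Projection Method: Geometric Decay of the Smallest Constraint Violation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination projection method (CPM) solves a consistent system of $m$ convex inequalities in a Hilbert space by projecting, in each iteration, onto the level set of one convex combination of the constraints. He and Dong proved its weak convergence for constraints that are uniformly continuous on bounded sets, and asked how to choose the weights for faster convergence. Under the same assumptions on the problem, we give a choice that keeps weak convergence and makes the smallest constraint violation among the first $k$ iterates $O(2^{-k/N})$, where $N=O(m^2\log m)$ depends on $m$ alone. No error bound, Slater point, smoothness or finite dimension is needed. If a Hölder error bound holds, the iterates converge R-linearly in norm. The rule also weights satisfied constraints, which is unavoidable, and it uses volumes and centroids of polytopes in $\mathbb R^m$, whose cost we do not count. Under Slater's condition, a second rule reaches an exact solution after finitely many projections, without over-relaxation.

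**Keywords:** convex feasibility problem; combination projection method; cutting planes; convergence rate; Hilbert space

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $P_Dx$ is the point of a nonempty closed convex set $D\subset\mathcal H$ nearest to $x$. Given convex functions $c_1,\dots,c_m:\mathcal H\to\mathbb R$, $m\ge2$, the convex feasibility problem (CFP) asks for a point
$$x^*\in C:=\bigcap_{i=1}^m C^i,\qquad C^i:=\{x\in\mathcal H\mid c_i(x)\le0\}. \tag{1}$$
We measure the error of a point by its violation $V(x):=\max\{0,c_1(x),\dots,c_m(x)\}$.

The oldest approach projects onto the sets $C^i$ in turn. It converges weakly [2], but not always in norm [3], and its speed depends on how the sets meet. Under linear regularity the rate is linear, with a ratio that tends to one as the regularity constant grows [4]. Under Hölder or weaker error bounds the known rates are sublinear [5,6]. Circumcentered methods can be superlinear, under interiority and smoothness assumptions [7].

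Another classical idea is to merge the constraints into one surrogate constraint [8–10]. The combination projection method (CPM) of He and Dong [1] does so with exact projections:
$$x^{k+1}=P_{H_k}x^k,\qquad H_k=\Big\{x\ \Big|\ \sum_{i=1}^m\beta_i^{(k)}c_i(x)\le0\Big\},\qquad \beta^{(k)}_i\ge0,\quad\sum_{i=1}^m\beta_i^{(k)}=1. \tag{2}$$
Their assumption on the problem is the following.

**(A)** $C\ne\emptyset$, and each $c_i$ is convex and uniformly continuous on bounded sets.

Theorem 1 of [1] gives weak convergence under (A) when the weights are supported on the violated constraints and are bounded away from zero there. Its proof yields $\min_{j\le k}V(x^j)=O(k^{-1/2})$. The paper closes by asking how a better choice of weights could accelerate the method.

The closest earlier work selects weights by cutting planes. This goes back to the computation of surrogate constraints [11], and the centroid rule is due to Levin [12] and Newman [13]. For few smooth constraints admitting Lagrange multipliers, cutting planes in the dual need only logarithmically many Lagrangian subproblems [14,15]. Accuracy certificates [16] turn such a run into a nearly feasible *convex combination* of the computed points. These schemes can have a better dependence on $m$ than ours. However, they either solve many subproblems from one fixed point or output a combination of points, and iteration (2) can do neither. Moreover, a nearly feasible point need not lie in $H_k$, so a single projection can throw the iterate far away from it.

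The purpose of this paper is to obtain a geometric rate for the iterates of (2) themselves. We show that the weights which can throw the iterate away lie in a set of very small volume. Avoiding this set confines the iterates to a ball around a nearly feasible point, and the ball can then be shrunk. Under (A) alone, the resulting sequence converges weakly and its smallest violation so far decays geometrically, with a ratio depending only on $m$ (Theorem 1). A Hölder error bound then gives R-linear convergence in norm (Corollary 1). To our knowledge, no such rate was known for the CPM or for the surrogate projection methods of [9,10].

Under Slater's condition, finite termination is usually obtained by over-relaxing the steps or tightening the constraints [17–19]. We show that, for (2), a suitable choice of weights is enough (Theorem 2).

## 2. Preliminaries

We use the following facts about projections and convex bodies.

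**Lemma 1** ([20], Theorem 5.5). *Suppose that $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $z\in C\neq\emptyset$ and all $k$, and that every weak sequential cluster point of $\{x^k\}$ lies in $C$. Then $\{x^k\}$ converges weakly to a point of $C$.*

**Lemma 2.** *Let $x^+=P_Dx$. If $p\in D$, then*
$$\|x^+-p\|^2\le\|x-p\|^2-\|x^+-x\|^2. \tag{3}$$
*If $\operatorname{dist}(p,D)\le t$, then*
$$\|x^+-p\|^2\le\|x-p\|^2-\tfrac12\|x^+-x\|^2+2t^2. \tag{4}$$

**Proof.** We have $\|x^+-p\|^2=\|x-p\|^2-\|x^+-x\|^2+2\langle x-x^+,p-x^+\rangle$. Since $\langle x-x^+,P_Dp-x^+\rangle\le0$, the last term is at most $2t\|x^+-x\|$. This vanishes for $t=0$ and is at most $\frac12\|x^+-x\|^2+2t^2$ in general. □

**Lemma 3** (Grünbaum [21]). *A closed half-space containing the centroid of a convex body $P\subset\mathbb R^m$ contains at least the fraction $1/e$ of its volume.*

It is well known that the centroid may be perturbed (see, e.g., [22]). We need this form.

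**Lemma 4.** *Let $g$ be the centroid of a convex body $P\subset\mathbb R^m$ and let $w\in g+\frac1{2m}(P-g)$. Every closed half-space containing $w$ contains at least $1/6$ of the volume of $P$.*

**Proof.** Write $w=(1-\frac1{2m})g+\frac1{2m}a$ with $a\in P$. The body $(1-\frac1{2m})P+\frac1{2m}a\subset P$ has centroid $w$ and at least half the volume of $P$. Apply Lemma 3 to it. □

From now on (A) is assumed. Write $c=(c_1,\dots,c_m)$ and
$$T:=\Big\{w\in\mathbb R^m\ \Big|\ w_i\ge0,\ \sum_iw_i\le1\Big\},\qquad H(w):=\{x\mid w\cdot c(x)\le0\}\supset C.$$
A *step with weight* $w\in T\setminus\{0\}$ replaces $x$ by $P_{H(w)}x$. This is one iteration of (2), with $\beta=w/\sum_iw_i$.

Fix $z\in C$, put $R:=\|x^0-z\|$, and let $B$ be the closed ball with center $z$ and radius $R$. By (3), any sequence of steps from $x^0$ is Fejér monotone with respect to $C$, stays in $B$, and satisfies $\|x^{k+1}-x^k\|\to0$. A uniformly continuous function on a ball is bounded, and a convex function that is bounded on all balls is Lipschitz on each ball. Hence there are $\omega,L>0$ such that, on $B$, every $c_i$ is $L$-Lipschitz and $|c_i|\le\omega$.

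For a measurable set $A\subset\mathbb R^m$, put
$$\operatorname{size}A:=(\operatorname{vol}A/\operatorname{vol}T)^{1/m},$$
so that $\operatorname{size}(a+tA)=t\operatorname{size}A$ for $t>0$.

A *record* is a pair $(u,y)\in B\times\mathbb R^m$ with $c(u)\le y$ componentwise, and $u$ is its *point*. Convex combinations of records are records. For a nonempty finite set $E$ of records and $\tau\ge0$, define
$$\varphi_E(w):=\min_{(u,y)\in E}w\cdot y,\qquad A(E,\tau):=\{w\in T\mid\varphi_E(w)\ge-\tau\}.$$
The function $\varphi_E$ is concave and positively homogeneous. Thus $A(E,t\tau)\subset tA(E,\tau)$ for $t\ge1$, and
$$\operatorname{size}A(E,t\tau)\le t\operatorname{size}A(E,\tau),\qquad t\ge1. \tag{5}$$
Every record has $y_i\ge-\omega$, so $A(E,\tau)\supset\min\{1,\tau/\omega\}\,T$ and
$$\operatorname{size}A(E,\tau)\ge\min\{1,\tau/\omega\}. \tag{6}$$

The next lemma is an accuracy certificate in the spirit of [16], proved by the homothety argument of [12,13]. What matters here is that the certificate puts most of its mass on a prescribed subset $F$.

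**Lemma 5.** *Let $F\subset E$ be nonempty finite sets of records, let $\sigma,\tau>0$, and put $A=A(E,\tau)$. Suppose that*
$$\operatorname{size}A\ge16\sigma,\qquad\operatorname{size}(A\cap\{\varphi_F\ge0\})\le\sigma.$$
*Then there is a record $(p,q)\in\frac{15}{16}\operatorname{conv}F+\frac1{16}\operatorname{conv}E$ with $q_i\le\tau$ for all $i$. In particular, $V(p)\le\tau$.*

**Proof.** We claim that $\varphi_F\le\tau/15$ on $A$. Otherwise there are $w_0\in A$ and $t\in(\frac1{16},1)$ with $(1-t)\varphi_F(w_0)\ge t\tau$. Since $\varphi_F\ge\varphi_E\ge-\tau$ on $A$, concavity gives
$$(1-t)w_0+tA\subset A\cap\{\varphi_F\ge0\}.$$
The left side has size greater than $\sigma$, a contradiction.

Put $\psi:=\frac{15}{16}\varphi_F+\frac1{16}\varphi_E$. On $A$ we have $\psi\le\varphi_F\le\tau$. If $w\in T\setminus A$, then $t:=-\tau/\varphi_E(w)$ lies in $(0,1)$ and $tw\in A$. The claim gives $\varphi_F(w)\le-\varphi_E(w)/15$, that is, $\psi(w)\le0$. Hence $\psi\le\tau$ on $T$.

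Now $\psi(w)$ is the minimum of $w\cdot y$ over all $(u,y)$ in the polytope $\frac{15}{16}\operatorname{conv}F+\frac1{16}\operatorname{conv}E$. By the minimax theorem, this polytope contains some $(p,q)$ with $w\cdot q\le\tau$ for all $w\in T$. Taking the coordinate vectors $w=e_i$ finishes the proof. □

## 3. Two Weight Rules for Solving Convex Feasibility Problems

Our first algorithm for the CFP (1) uses the constants
$$\lambda:=10+\lceil2\log_2m\rceil,\qquad\theta:=2^{-\lambda},\qquad n:=240m\lambda.$$
Since $\lambda\ge12$, they satisfy
$$1024m^2\theta\le1,\qquad80mn\theta^2\le1,\qquad n-2560m\ge20m\lambda. \tag{7}$$
The algorithm maintains the current iterate $x$, finite sets $E,F$ of records, a set $U\subset T$ of forbidden weights, and numbers $\sigma,\tau,\rho$. It calls three procedures, of which only the first moves $x$.

**Sweep$(P)$.** Set $F:=\emptyset$. While $\operatorname{size}P>\sigma$, make the following *pass* of two steps.

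- (a) Choose $i$ with $c_i(x)=V(x)$. Take a step with any weight in $\big((1-\sigma)e_i+\sigma T\big)\setminus U$.
- (b) Let $g$ be the centroid of $P$. Take a step with any weight in $\big(g+\frac1{2m}(P-g)\big)\setminus U$. With the new iterate $x$, add $(x,c(x))$ to $F$ and replace $P$ by $\{w\in P\mid w\cdot c(x)\ge0\}$.

**Raise.** Double $\tau$ until $\operatorname{size}A(E,\tau)\ge16\sigma$.

**Shrink.** Take $(p,q)$ from Lemma 5 and replace $E$ by $(1-\frac\theta8)(p,q)+\frac\theta8E$. Then set $U:=A(E,\tau)$ and $\sigma:=\sigma/\theta^2$, and call Raise.

---

**Algorithm 1:** (The CPM with Cutting-Plane Weights)

**Step 1:** Take any $x^0\in\mathcal H$ and set $S:=1$. Stop as soon as an iterate lies in $C$.

**Step 2:** Set $\sigma:=\theta^{10S}$ and $U:=\emptyset$, and call Sweep$(T)$. Set $E:=F$, and let $\rho$ be the diameter of the set of points of $F$. Choose $\tau>0$ so small that $\operatorname{size}A(E,\tau)<16\sigma$. Call Raise and then Shrink.

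**Step 3:** Perform $3S$ *rounds*. A round repeats the following at most $n$ times.

- Call Sweep$(A(E,\tau))$, let $\ell$ be the total length of its steps, and set $E:=E\cup F$.
- If now $\operatorname{size}A(E,\tau)<16\sigma$, call Raise. Otherwise, if $\ell\le\rho/4$, call Shrink, halve $\rho$, and end the round as a *success*.

If $n$ repetitions bring no success, double $\rho$ and end the round as a *failure*.

**Step 4:** Double $S$ and go to Step 2.

---

One execution of Steps 2 and 3 is called a *stage*. If the algorithm stops, we continue $\{x^k\}$ as a constant sequence.

**Remark 1.** *Every projection in Algorithm 1 is an iteration of (2) from the current iterate, and $k$ counts all of them. The weights depend only on the values $c(x^j)$ and on distances between iterates. The numbers $L,R,\omega$ are not needed, and the points of the records formed in Shrink serve only in the proof.*

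**Theorem 1.** *Assume (A). Then Algorithm 1 is well defined, $\{x^k\}$ converges weakly to a point $x^*\in C$, and*
$$\min_{0\le j\le k}V(x^j)\le M\,2^{-k/N}\qquad\text{for all }k\ge0, \tag{8}$$
*where $M:=2(\omega+2LR)$ and $N:=120000\,m^2\lambda=O(m^2\log m)$.*

**Proof.** Once an iterate lies in $C$ there is nothing more to prove, so we suppose that the iterates under consideration lie outside $C$.

*Part 1: a stage is well defined and has at most $NS/4$ steps.* Consider a call Sweep$(P)$ with $\sigma<\operatorname{size}P\le1$ and
$$\operatorname{size}U\le\sigma/(2m). \tag{9}$$
Before $U$ is removed, the sets in (a) and (b) have sizes $\sigma$ and $\operatorname{size}P/(2m)$. Both exceed $\operatorname{size}U$, so the weights exist. They are nonzero, since the first has $w_i\ge1-\sigma$ and the second is interior to $P$.

After step (b) with weight $w$, we have $c(x)\ne0$ and $w\cdot c(x)\le0$. By Lemma 4, the cut removes at least $1/6$ of the volume of the current polytope. As $1/\ln(6/5)<5.5$, the sweep with input $P$ ends after at most
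$$\lceil5.5\,m\ln(\operatorname{size}P/\sigma)\rceil\ \text{ passes, with }\ \operatorname{size}(P\cap\{\varphi_F\ge0\})\le\sigma. \tag{10}$$
In Step 2 this gives $\lim_{\tau\downarrow0}\operatorname{size}A(E,\tau)\le\sigma$, so the initial $\tau$ exists.

A stage calls Shrink at most $3S+1$ times. Therefore, throughout the stage,
$$32\sigma\le32\,\theta^{4S-2}\le2^{-S}. \tag{11}$$
By (6) and (11), Raise terminates. If it starts with $\operatorname{size}A(E,\tau)<16\sigma$, then by (5) it ends with
$$16\sigma\le\operatorname{size}A(E,\tau)\le32\sigma. \tag{12}$$

We check by induction that (9) and (12) hold before every sweep of Step 3. Enlarging $E$ can only reduce $A(E,\tau)$, and Raise is called whenever the lower bound in (12) is lost. In particular, (12) holds whenever Shrink is called, and by (10) Lemma 5 applies.

Let $E',U',\sigma'$ be the objects produced by Shrink from $E,\sigma,\tau$. On $T$ we have $\varphi_{E'}\le\tau+\frac\theta8\varphi_E$, so $U'\subset A(E,16\tau/\theta)$. By (5), (12) and (7),
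$$\operatorname{size}U'\le\frac{512\sigma}\theta\le\frac{\sigma}{2m\theta^2}=\frac{\sigma'}{2m}.$$
Thus (9) is preserved, and the call of Raise at the end of Shrink restores (12). This completes the induction.

Since $\tau$ never decreases within a stage, (6), (11) and (12) give
$$\tau\le2^{-S}\omega\quad\text{throughout the stage}. \tag{13}$$
By (10), the sweep of Step 2 has at most $40m\lambda S$ passes. By (10) and (12), each sweep of Step 3 has at most $20m$ passes, that is, $40m$ steps. So the number of steps in the stage is at most
$$80m\lambda S+3S\cdot n\cdot40m\le30000\,m^2\lambda S=NS/4.$$

*Part 2: the iterates are confined.* We show that the following holds at the start and at the end of every round, where $p$ is the point chosen in the latest call of Shrink:

**(I)** $V(p)\le\tau$; the iterate $x$ and all points of $E$ lie within distance $\rho$ of $p$; and $\operatorname{dist}(p,H(w))\le\theta\rho$ for all $w\in T\setminus U$.

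First observe that, immediately after Shrink, every $w\in T\setminus U$ has $\varphi_E(w)<0$. Hence some $(u,y)\in E$ satisfies $w\cdot c(u)\le w\cdot y<0$, so $u\in H(w)$. To verify (I) after Shrink, it therefore suffices to show, for the updated $\rho$, that $\|x-p\|\le\rho$ and that the points of the new $E$ lie within $\theta\rho$ of $p$. This is clear after Step 2, because $x$ is a point of $F$ and $p$ lies in the convex hull of the points of $F$.

Suppose that (I) holds at the start of a round. The round has at most $40mn$ steps, all with weights outside $U$. Sum (4) with $t=\theta\rho$ and use (7). At any moment of the round,
$$\|x-p\|^2+\tfrac12\sum\|x^{j+1}-x^j\|^2\le\rho^2+80mn\theta^2\rho^2\le2\rho^2, \tag{14}$$
where the sum runs over the steps made so far in the round. So $x$ and all points of $E$ stay within $2\rho$ of $p$. If the round fails, (I) holds with the same $p$ and the doubled $\rho$.

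If the round succeeds, the new point is $p'=\frac{15}{16}u+\frac1{16}\tilde u$, where $u$ and $\tilde u$ lie in the convex hulls of the points of $F$ and $E$, respectively. Here $\|x-u\|\le\ell\le\rho/4$ and $\|x-\tilde u\|\le4\rho$, so $\|x-p'\|\le\rho/2$. The points of the new $E$ lie within $\frac\theta8\cdot4\rho=\theta\rho/2$ of $p'$. Thus (I) holds with $p'$ and the halved $\rho$.

*Part 3: every stage contains an iterate with $V\le2^{-S}(\omega+2LR)$.* We may assume that $V>2^{-S}\omega$ at all iterates of Step 2. We show that few rounds can fail.

By the Cauchy–Schwarz inequality, a sweep with $\ell>\rho/4$ contributes more than $\rho^2/(640m)$ to the sum in (14), which is at most $4\rho^2$. So a round contains at most $2560m$ such sweeps. In a failed round, every remaining sweep is followed by Raise. By (7), a failed round therefore doubles $\tau$ at least $20m\lambda$ times.

To bound the total number of doublings, let $\sigma_0=\theta^{10S}$, let $F_0$ be the output of the sweep in Step 2, and let $\tau_0$ be the value of $\tau$ after the first Raise. By (10) and (12), the set
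$$\{w\in T\mid-\tau_0\le\varphi_{F_0}(w)<0\}$$
has volume at least $(16^m-1)\sigma_0^m\operatorname{vol}T\ge\sigma_0^m\operatorname{vol}T$. It is covered by the slabs $\{w\in T\mid-\tau_0\le w\cdot y<0\}$ with $(u,y)\in F_0$, of which there are at most $40m\lambda S$.

Each such $y$ has a coordinate $y_i>2^{-S}\omega$. Integrating first in $w_i$, the volume of its slab is at most
$$\frac{\tau_0}{y_i\,(m-1)!}\le\frac{m\tau_0}{2^{-S}\omega}\operatorname{vol}T.$$
Since $40m^2\lambda S\le\theta^{-1-S}\le1/\sigma_0$, we obtain
$$\tau_0\ge\sigma_0^{m+1}\,2^{-S}\omega.$$
By (13), $\tau$ is afterwards doubled at most $(m+1)\log_2(1/\sigma_0)\le20m\lambda S$ times.

Hence at most $S$ rounds fail and at least $2S$ succeed. Initially $\rho\le2R$, so the stage ends with $\rho\le2^{-S}\cdot2R$. By (I) and (13), its last iterate satisfies
$$V(x)\le V(p)+L\rho\le2^{-S}(\omega+2LR).$$

*Part 4: conclusion.* If $k<N/2$, then (8) follows from $V(x^0)\le\omega$. Otherwise let $S$ be the largest power of two with $NS/2\le k$, so that $S>k/N$. By Part 1, the stages with parameters $1,2,\dots,S$ take fewer than $NS/2$ steps in total. Part 3 now gives (8).

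Finally, suppose that the algorithm never stops. For even $k$, the step from $x^k$ is of type (a), and its weight $w$ satisfies
$$(1-\sigma)V(x^k)-\sigma\omega\le w\cdot c(x^k)\le w\cdot\big(c(x^k)-c(x^{k+1})\big)\le L\|x^{k+1}-x^k\|.$$
Here $\sigma\to0$ by (11), and $\|x^{k+1}-x^k\|\to0$. So $V(x^k)\to0$ along even $k$, and then along all $k$ by Lipschitz continuity. As $V$ is weakly lower semicontinuous, every weak sequential cluster point lies in $C$. Lemma 1 completes the proof. □

Any error bound converts (8) into a rate in norm for the whole sequence.

**Corollary 1.** *Assume (A), and suppose that $\operatorname{dist}(x,C)\le\Phi(V(x))$ on $B$, where $\Phi$ is nondecreasing and $\Phi(t)\to0$ as $t\downarrow0$. Then Algorithm 1 satisfies*
$$\|x^k-x^*\|\le2\,\Phi\big(M2^{-k/N}\big),\qquad k\ge0.$$
*In particular, a Hölder error bound $\Phi(t)=\mu t^\gamma$, with $\mu,\gamma>0$, gives R-linear convergence with ratio $2^{-\gamma/N}$, which does not depend on $\mu$.*

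**Proof.** Let $j\le k$ attain the minimum in (8). By (3), the iterates from $x^j$ on lie in the closed ball with center $P_Cx^j$ and radius $\operatorname{dist}(x^j,C)$. So does their weak limit $x^*$. Hence $\|x^k-x^*\|\le2\Phi(V(x^j))$. □

The second algorithm is meant for problems with a strictly feasible point. It uses one violated constraint to push the iterate strictly inside the constraints already treated, and only then projects onto the violated one.

---

**Algorithm 2:** (The CPM with Homotopy Weights)

**Step 1:** Take any $x^0\in\mathcal H$ and set $h:=1/8$. Stop as soon as an iterate lies in $C$.

**Step 2:** For $j=1,\dots,m$ in turn, if $c_j(x)>0$, set $f_i:=c_i$ for $i<j$ and do the following.

- (a) If $j>1$, repeat $\lceil h^{-1}\ln(1/h)\rceil$ times: replace each $f_i$ by $(1-h)f_i+hc_j$; then, while $\max_{i<j}f_i(x)>hc_j(x)$, but at most $h^{-2}$ times, project $x$ onto $\{f_i\le0\}$ for a maximizing $i$.
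- (b) Project $x$ onto $C^j$.

**Step 3:** Halve $h$ and go to Step 2.

---

Each $f_i$ is a convex combination of $c_i$ and $c_j$, so every projection is again an iteration of (2).

**Theorem 2.** *Assume (A), and suppose that the point $z$ satisfies $c_i(z)\le-\delta<0$ for all $i$. Put $\kappa:=\max\{1,LR/\delta\}$. Then Algorithm 2 stops at a point of $C$ after $O(m\kappa^3\ln(2\kappa))$ iterations.*

**Proof.** Suppose that some convex combinations of the $c_i$ are at most $a\ge0$ at $x\in B$. By convexity they are all nonpositive at $v:=(\delta x+az)/(\delta+a)$, and
$$\|x-v\|\le\kappa a/L. \tag{15}$$
By (3), successive projections from $x$ onto their level sets stay within $2\kappa a/L$ of $x$, and the squared step lengths sum to at most $(\kappa a/L)^2$.

Consider Step 2 with $h\le1/(8\kappa)$. We show by induction that $c_1,\dots,c_j\le0$ at the iterate reached after the turn of $j$. This is clear if $j=1$ or if $j$ is skipped. Otherwise, we claim that before and after every repetition in (a),
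$$c_j(x)>0\quad\text{and}\quad f_i(x)\le hc_j(x)\quad(i<j). \tag{16}$$
Initially (16) follows from the induction hypothesis. Suppose that it holds before a repetition, and put $b:=c_j(x)$. After the update, $f_i(x)\le2hb$. By the first paragraph with $a=2hb$, throughout the inner loop
$$c_j\ge b-4\kappa hb\ge b/2.$$
Each projection in the loop therefore starts at a point where the selected $f_i$ exceeds $hb/2$, and has length greater than $hb/(2L)$. The squared lengths sum to at most $(2\kappa hb/L)^2$, so there are at most $16\kappa^2<h^{-2}$ projections. Thus the loop ends because its test fails, and (16) is restored.

At the end of (a), $f_i=tc_i+(1-t)c_j$ with $0<t\le h\le1/8$. With $b:=c_j(x)$ at that moment, (16) gives
$$c_i(x)\le-\frac{1-t-h}{t}\,b\le-\frac{3b}{4h}\le-6\kappa b,\qquad i<j.$$
By (15), the projection in (b) has length at most $\kappa b/L$, so it raises each $c_i$ by at most $\kappa b$. This completes the induction.

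Hence the algorithm stops no later than during the first execution of Step 2 with $h\le1/(8\kappa)$, for which $1/h<16\kappa$. An execution makes $O(mh^{-3}\ln(1/h))$ projections, and summing over $h$ gives the bound. □

## 4. Examples

The following two examples in $\mathbb R^2$ show that neither theorem can hold for weights supported on the violated constraints, as in [1]. In both, such weights leave no choice, because exactly one constraint is violated at each iterate.

**Example 1.** *Let $c_1(x)=x_1^2+(x_2-1)^2-1$, $c_2(x)=x_1^2+(x_2+1)^2-1$ and $x^0=(1,1)$.*

Here $c_1+c_2=2\|x\|^2$ and $C=\{0\}$. With the weights of [1], the iterates alternate between the two circles. They have the form $x^k=(\sin\alpha_k,\pm(1-\cos\alpha_k))$, where $\alpha_0=\pi/2$ and $\cot\alpha_{k+1}=(2-\cos\alpha_k)/\sin\alpha_k$. Thus
$$\cot^2\alpha_{k+1}=\cot^2\alpha_k+\frac4{1+\cos\alpha_k}\le\cot^2\alpha_k+4,$$
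and $V(x^k)=2\|x^k\|^2\ge2\sin^2\alpha_k\ge2/(4k+1)$. On the other hand, $\operatorname{dist}(x,C)\le V(x)^{1/2}$, so Algorithm 1 converges R-linearly by Corollary 1.

**Example 2.** *Let $c_1(x)=x_2$, $c_2(x)=x_1\sin\alpha-x_2\cos\alpha$ with $0<\alpha<\pi/2$, and $x^0=(1,0)$.*

The weights of [1] give $V(x^j)=\sin\alpha\cos^j\alpha>0$ for all $j$. So that method never stops, whereas Algorithm 2 does, since Slater's condition holds.

For the rate, take $z=0$ and $L=R=\omega=1$. Given $k\ge1$, the choice $\sin^2\alpha=1/(k+1)$ yields
$$\min_{j\le k}V(x^j)\ge\big(e(k+1)\big)^{-1/2}.$$
Hence $k^{-1/2}$ is the exact worst-case order for the weights of [1], while (8) holds uniformly in $\alpha$.

## 5. Conclusions

A change of weights alone gives the CPM a geometric rate for the smallest violation on every problem satisfying (A), with a ratio depending only on $m$. A different change gives finite termination under Slater's condition. These are bounds on the number of projections: the constants are large, the volume and centroid computations are not counted, and no numerical performance is claimed. We do not know whether the order $m^2\log m$ can be lowered, or whether the bound in Theorem 2 can be made polylogarithmic in $\kappa$.
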